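# Approximation of total variation distance and $f$-divergences between ferromagnetic Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a ferromagnetic Ising model can be approximated in polynomial time on every graph. We ask whether the same holds, in relative error, for the total variation distance between two such models. The known algorithms need a lower bound on all conditional marginals. We prove that without this condition the problem is #BIS-hard. This holds for two unweighted $n$-vertex graphs that differ in one edge, and for the approximation factor $\exp(n^{1-\gamma})$ with any fixed $\gamma>0$. A deterministic algorithm attains the factor $\exp(O(n\log n))$ for all pairs of models, so the exponent one is optimal. On graphs of bounded degree with two exceptional vertices, the problem has a computational phase transition at the tree uniqueness threshold. We also give a fully polynomial approximation scheme for comparing two temperatures on an arbitrary weighted graph. All results extend to the squared Hellinger distance and the Jensen–Shannon divergence.

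## 1 Introduction

This paper concerns the computation of distances between two undirected graphical models with known parameters. For positive distributions $\mu,\nu$ on a finite set and a convex function $f$ with $f(1)=0$, the $f$-divergence is

$$
D_f(\mu,\nu)=\sum_x \mu(x)\,f\!\left(\frac{\nu(x)}{\mu(x)}\right).
$$

The choice $f(r)=|r-1|/2$ gives the total variation distance. A small additive error is attainable whenever one can sample from the models and approximate their probabilities [5]. A small relative error is harder, because the distance may be carried by an exponentially rare event.

Bhattacharyya et al. [2] have proved that exact computation of the total variation distance is #P-hard for product distributions. Feng, Guo, Jerrum and Wang [9] have given a fully polynomial randomized approximation scheme (FPRAS) for that case, and an FPRAS is also known for Bayesian networks of bounded treewidth [3]. For Ising models with couplings of both signs, there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ [4].

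Ferromagnetic models are the natural candidate for a positive result. Jerrum and Sinclair [14] have approximated their partition function, and Randall and Wilson [23] have obtained a sampler, on all graphs and at all temperatures. The closest work to ours is that of Feng, Liu and Yang [10], who have reduced the approximation of the distance to sampling and approximate counting. For Ising models, their reduction assumes that every conditional marginal is bounded away from zero, which bounds the total coupling at each vertex. Feng and Fu [8] have treated other $f$-divergences under a condition of the same kind. Li and Yang [20] have obtained deterministic algorithms on graphs of bounded degree. These works leave open whether an FPRAS exists for all ferromagnetic pairs.

We answer this question in the negative, unless there is an FPRAS for #BIS, the problem of counting independent sets in bipartite graphs [7]. Our results are as follows.

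1. Approximation within $\exp(n^{1-\gamma})$ is #BIS-hard at every fixed temperature. The factor $\exp(O(n\log n))$ is attainable in polynomial time for arbitrary couplings.
2. Suppose that the graphs have bounded degree after deleting $k$ vertices, and that the couplings are bounded. For each fixed $k\ge2$, the problem has an FPRAS below the tree uniqueness threshold and is #BIS-equivalent above it. The partition function has no such transition.
3. On arbitrary graphs, the problem is #BIS-equivalent for pairs whose couplings are ordered. It has an FPRAS when the two models differ by a change of temperature.

Section 2 fixes the model and states the published results that we use. Section 3 develops an estimator of the divergence. Section 4 determines the attainable approximation factor, and Section 5 gives the approximation schemes. Section 6 concludes. Three proofs are placed in the appendices.

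## 2 Ferromagnetic Ising models and their density ratio

Let $V$ be a set of $n\ge2$ vertices, and identify a spin configuration with a subset $S\subseteq V$. A pair $e=\{u,v\}$ is *cut* if exactly one of its vertices is in $S$. The set of cut pairs is $\partial S$. For couplings $J_e\ge0$, define

$$
J(\partial S)=\sum_{e\in\partial S}J_e,\qquad
\mu_J(S)=\frac{\exp\{-J(\partial S)\}}{Z_J}.
$$

Note that $2\le Z_J\le2^n$. The *weighted degree* of $v$ is $\sum_{e\ni v}J_e$.

External fields of a common sign are represented by couplings to one extra vertex. By the symmetry $S\mapsto V\setminus S$, this does not change any $f$-divergence. Hence it suffices to treat models without fields.

The input consists of two rational arrays $J,J'$. Its size $N$ is their bit length plus $n$ plus the largest coupling, so that the Boltzmann weights are at least $\exp(-\mathrm{poly}(N))$. We assume $J\ne J'$, since otherwise the divergence is zero. Write $\mu=\mu_J$, $\nu=\mu_{J'}$ and $D=D_f(\mu,\nu)$. The density ratio is

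$$
\frac{\nu(S)}{\mu(S)}=\exp\{c-L(S)\},\qquad
c=\log\frac{Z_J}{Z_{J'}},\qquad
L(S)=\sum_{e\in\partial S}\delta_e,\qquad \delta=J'-J. \tag{1}
$$

The function $L$ is a polynomial of degree at most two in the indicator vector of $S$, and $L(\emptyset)=0$.

An approximation within the factor $\rho$ is an output that lies in $[D/\rho,\rho D]$ with probability at least $3/4$. An FPRAS attains $\rho=1+\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$. A task is *#BIS-hard* if an oracle for it yields an FPRAS for #BIS. It is *#BIS-equivalent* if the converse reduction also exists. We amplify success probabilities by taking medians without further mention.

For $\Delta\ge3$, the tree uniqueness threshold in our normalization is

$$
\beta_c(\Delta)=\log\frac{\Delta}{\Delta-2}.
$$

We use the following known facts.

**(F1)** The probability $\mu_J(e\text{ is cut})$ is nonincreasing in every coupling, and hence is at most $1/2$. Moreover, $\mu_J(S\cap H=\emptyset)\ge2^{-|H|}$ for every $H\subseteq V$. These follow from the Griffiths and FKG inequalities [11, Chapter 3].

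**(F2)** There is an FPRAS for $Z_J$ [14]. One can sample from $\mu_J$ within total variation error $\eta$ in time $\mathrm{poly}(N,1/\eta)$ [23].

**(F3)** Given an approximation oracle for #BIS, there is an FPRAS for the ferromagnetic partition function with fields of arbitrary signs [12]. Fixing spins only introduces such fields. With this oracle, one can therefore approximate the probability of any partial assignment in relative error, and sample conditionally on it by self-reducibility [15].

**(F4)** Fix $\Delta\ge3$ and $\beta<\beta_c(\Delta)$. On graphs of maximum degree $\Delta$ with couplings in $[0,\beta]$ and arbitrary fields, the Glauber dynamics mixes in $O(n\log n)$ steps [21]. Thus the tasks in (F3) need no oracle on these graphs.

**(F5)** For a bipartite graph $G$, let

$$
Y_{\beta,h}(G)=\sum_{y\in\{0,1\}^{V(G)}}
\exp\Big\{-\beta\sum_{uv\in E(G)}\mathbf 1[y_u=y_v]-h\sum_v y_v\Big\}.
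$$

If $\beta>\beta_c(\Delta)$, this antiferromagnetic system is in the non-uniqueness region of the $\Delta$-regular tree for all sufficiently small $h>0$ [24]. For each such $h$, approximating $Y_{\beta,h}$ within $1+\varepsilon$ on bipartite graphs of maximum degree $\Delta$ is #BIS-hard [6, Theorem 2].

**(F6)** Suppose that a weighted graph on at most $n$ vertices has minimum cut weight $w>0$. For each integer $j\ge1$, it has at most $n^{2j}$ cuts of weight at most $jw$. They can be listed with high probability in time $n^{O(j)}\mathrm{poly}(N)$ [18].

## 3 Estimation of $f$-divergence

Put

$$
\psi(y)=\frac{f(\exp y)}{1+\exp y},\qquad \langle y\rangle=\min\{1,|y|\}.
$$

We split the divergence between the two models:

$$
D=\mathrm E_\mu[\psi(c-L)]+\mathrm E_\nu[\psi(c-L)]. \tag{2}
$$

This is the decomposition of Kanamori, Suzuki and Sugiyama [16] for equal sample sizes. We use it because its integrand stays bounded when the density ratio does not.

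**Assumption 1.** The function $f$ is convex, and $\psi$ can be evaluated to any number of bits in polynomial time. There are $\alpha\in\{1,2\}$ and constants $0<a_1\le 1\le a_2$ such that, for all real $y,y'$,

- (a) $a_1\langle y\rangle^\alpha\le\psi(y)\le a_2\langle y\rangle^\alpha$;
- (b) $|\psi(y)-\psi(y')|\le a_2|y-y'|\,(\langle y\rangle+\langle y'\rangle)^{\alpha-1}$.

**Remark 1.** The total variation distance has $\psi(y)=\frac12|\tanh(y/2)|$ and $\alpha=1$. The squared Hellinger distance has $\psi(y)=1-1/\cosh(y/2)$. The Jensen–Shannon divergence has $\psi(y)=\frac12\{\log2-\mathsf h(1/(1+\exp y))\}$, where $\mathsf h$ is the binary entropy. The last two functions are even, bounded and increasing in $|y|$. They have two bounded derivatives, with $\psi(0)=0$ and $\psi''(0)>0$. Hence they satisfy the assumption with $\alpha=2$.

Below, $\lambda$ ranges over $\{\mu,\nu\}$.

**Lemma 1.** *Under Assumption 1,*

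$$
\langle c\rangle\le2\max_\lambda \mathrm E_\lambda\langle L\rangle,
\qquad
D\le18a_2\sum_\lambda \mathrm E_\lambda[\langle L\rangle^\alpha].
$$

*Proof.* For $c\ge0$, equation (1) gives

$$
\langle c\rangle\le2\{1-\exp(-c)\}=2\,\mathrm E_\mu[1-\exp(-L)]\le2\,\mathrm E_\mu\langle L\rangle .
$$

For $c<0$, exchange the two models. Next, $\psi(c-L)\le2a_2(\langle c\rangle^\alpha+\langle L\rangle^\alpha)$, and Jensen's inequality gives $\langle c\rangle^\alpha\le4\sum_\lambda \mathrm E_\lambda[\langle L\rangle^\alpha]$. Substituting these into (2) proves the second claim. ∎

When $D$ is exponentially small, direct use of (2) fails for two reasons. The samples may miss the event that carries $D$, and (F2) does not determine $c$ accurately enough. Stratification resolves both difficulties.

**Theorem 2.** *Let Assumption 1 hold. Let $\mathcal E_1,\dots,\mathcal E_M$ be disjoint events such that $L=0$ outside their union. Suppose that there are known numbers $K\ge1$ and $\ell_j\in[0,1]$, and possibly unknown numbers $b_j\in[0,1]$, with the following properties for all $j$ and $\lambda$.*

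- *(i) We have $\langle L\rangle\le\ell_j$ on $\mathcal E_j$, $\ \lambda(\mathcal E_j)\le b_j$, and $\ell_j^\alpha b_j\le KD$.*
- *(ii) For every efficiently computable $\varphi$ with $|\varphi|\le1$ on $\mathcal E_j$, the mean $\mathrm E_\lambda[\varphi\mathbf 1_{\mathcal E_j}]$ can be estimated within $\eta b_j$ in time $\mathrm{poly}(N,1/\eta)$.*

*Then $D$ can be approximated within $1+\varepsilon$ in time $\mathrm{poly}(N,M,K,1/\varepsilon)$.*

Appendix 1 contains the proof. If the procedure in (ii) uses an oracle, the conclusion holds relative to that oracle.

## 4 Optimal approximation factor

We begin with the lower bound. It does not need Assumption 1, so it also covers the Kullback–Leibler and $\chi^2$ divergences.

**Theorem 3.** *Let $f\ge0$ be convex on $(0,\infty)$ and vanish only at $1$. Fix $\Delta\ge3$, a rational $\beta>\beta_c(\Delta)$, and $\gamma\in(0,1)$. Approximating $D$ within the factor $\exp(n^{1-\gamma})$ is #BIS-hard. This holds for models that differ only on one pair $\{s,t\}$, under either of the following restrictions.*

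- *(a) All couplings are at most $\beta$, and deleting $s,t$ leaves a graph of maximum degree $\Delta$.*
- *(b) All couplings belong to $\{0,\beta\}$, and all vertices other than $s,t$ have degree at most $\Delta+1$.*

The proof represents fields of opposite signs by two terminals, as in the graph-cut method [13].

*Proof.* First let $J$ be arbitrary, and let $J'$ be obtained by adding $\beta$ to $J_{st}$. Put

$$
p=\mu(\{s,t\}\text{ is cut}),\qquad q=\exp(-\beta),\qquad z=1-(1-q)p .
$$

Then $D=pf(q/z)+(1-p)f(1/z)$. Since $p\le1/2$ by (F1),

$$
q\le \frac qz\le\frac{2q}{1+q}<1,\qquad 0\le \frac1z-1\le2p\le1 .
$$

Convexity now gives

$$
f\Big(\frac{2q}{1+q}\Big)\,p\ \le\ D\ \le\ \{f(q)+2f(2)\}\,p. \tag{3}
$$

Thus $D$ and $p$ agree up to positive constant factors.

Fix a rational $h\in(0,\beta]$ for which (F5) applies. Let $G$ be a bipartite graph of maximum degree $\Delta$, with sides $V_1,V_2$ and $n_0$ vertices. Take $R$ disjoint copies of $G$ and give their edges coupling $\beta$. Add two vertices $s,t$. Join $s$ to all copies of $V_1$ and $t$ to all copies of $V_2$, with coupling $h$. This defines $J$ on $n=Rn_0+2$ vertices, with $J_{st}=0$.

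Consider a configuration with $s\notin S$ and $t\in S$. In each copy, set $y_u=\mathbf 1[u\in S]$ for $u\in V_1$ and $y_v=\mathbf 1[v\notin S]$ for $v\in V_2$. An edge $uv$ is cut exactly when $y_u=y_v$. The edge from a vertex $v$ to its terminal is cut exactly when $y_v=1$. Counting the complementary configurations as well, we obtain

$$
p=\frac{2\,Y_{\beta,h}(G)^R}{Z_J}.
$$

Let $\widehat D$ approximate $D$ within $\exp(n^{1-\gamma})$, and let $\widehat Z$ approximate $Z_J$ within the factor two by (F2). By (3),

$$
\Big|\frac1R\log(\widehat D\widehat Z)-\log Y_{\beta,h}(G)\Big|
\le\frac{n^{1-\gamma}+O(1)}R=O(n_0R^{-\gamma}).
$$

This is at most $\varepsilon$ for some $R=O((n_0/\varepsilon)^{1/\gamma})$. Part (a) follows from (F5).

For part (b), replace each terminal edge by a path of $l$ edges of coupling $\beta$. Summing out the inner spins leaves an effective coupling $h_l$ with $\tanh(h_l/2)=\tanh^l(\beta/2)$. Choose the constant $l$ so large that (F5) applies to $h_l$. The probability $p$ equals that of the preceding construction with $h=h_l$, and $n$ grows by a constant factor. The same argument applies. ∎

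Since $\beta_c(\Delta)\to0$ as $\Delta\to\infty$, part (b) gives hardness on unweighted graphs at every fixed temperature.

We next match the exponent for all pairs of models. The factor must be independent of the couplings, although these can be large and the terms of $L$ can nearly cancel. For disjoint sets $A,B\subseteq V$, let $U_J(A,B)$ be the largest minimizer of $J(\partial T)$ subject to $A\subseteq T\subseteq V\setminus B$. It exists by submodularity and is found by one maximum flow computation.

**Lemma 4.** *Let $P$ be a polynomial of degree at most two on $\{0,1\}^V$. For every $S\subseteq V$, there are disjoint $A,B$ with $|A|,|B|\le2$ such that $U=U_J(A,B)$ satisfies*

$$
J(\partial U)\le J(\partial S),\qquad |P(S)|\le n^{4n+4}\,|P(U)|.
$$

Appendix 2 contains the proof. Enumerating a few included and excluded elements is a known method in constrained submodular minimization; see Nägele, Sudakov and Zenklusen [22]. Lemma 4 gives a quantitative form for real polynomials.

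**Theorem 5.** *Under Assumption 1, a deterministic polynomial-time algorithm approximates $D$ within the factor $\exp(O(n\log n))$ for every pair of ferromagnetic models.*

*Proof.* Define

$$
Q=\max_{I\in\{J,J'\}}\ \max_{S\subseteq V}\ \exp\{-I(\partial S)\}\,\langle L(S)\rangle^\alpha .
$$

Lemma 1 and $Z_I\ge2$ give $D\le18a_22^nQ$. Conversely, let $S\ne\emptyset$ and $\lambda=\mu_I$. We have $\lambda(\emptyset)\ge\lambda(S)\ge2^{-n}\exp\{-I(\partial S)\}$. Keeping only $S$ and $\emptyset$ in (2) yields

$$
D\ge a_1\lambda(S)\big\{\langle c-L(S)\rangle^\alpha+\langle c\rangle^\alpha\big\}
\ge\frac{a_1}2\lambda(S)\langle L(S)\rangle^\alpha .
$$

Therefore

$$
a_12^{-n-1}Q\le D\le18a_22^nQ. \tag{4}
$$

The algorithm evaluates the maximum defining $Q$ only at the $O(n^4)$ sets $S=U_I(A,B)$ with $|A|,|B|\le2$. By Lemma 4 with $P=L$, the result lies between $n^{-(4n+4)\alpha}Q$ and $Q$. ∎

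**Corollary 6.** *Let Assumption 1 hold, and suppose that #BIS has no FPRAS. Then the infimum of the exponents $\zeta$ for which $D$ can be approximated within $\exp(O(n^\zeta))$ in randomized polynomial time equals one.*

## 5 Approximation schemes without marginal lower bounds

We now apply Theorem 2. In the first application, the difference between the models is arbitrary, but few vertices have large weighted degree.

**Theorem 7.** *Let Assumption 1 hold. Suppose that, in both models, every vertex outside a given set $H$ has weighted degree at most $w$. With an approximation oracle for #BIS, $D$ can be approximated within $1+\varepsilon$ in time $\mathrm{poly}(N,2^{|H|},\exp w,1/\varepsilon)$. The oracle is used only to approximate the probabilities of assignments on $H$ and to sample conditionally on them.*

*Proof.* For $\tau\subseteq H$, let $\mathcal E_\tau=\{S:S\cap H=\tau\}$ and $b_\tau=\max_\lambda\lambda(\mathcal E_\tau)$. Condition (ii) of Theorem 2 follows from (F3).

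On $\mathcal E_\tau$, the function $L$ is a multilinear polynomial $L_\tau$ of degree at most two in the remaining $0/1$ spins. Let $\|P\|$ denote the sum of the absolute values of the coefficients of a polynomial $P$, and put $\ell_\tau=\langle\|L_\tau\|\rangle$. It remains to bound $\ell_\tau^\alpha b_\tau$.

Given all other spins, any one or two spins outside $H$ take each possible value with probability at least $g=\exp(-2w)/4$. We claim that every multilinear $P$ of degree at most two satisfies

$$
\lambda\Big(|P|\ge\frac{\|P\|}{21n^2}\ \Big|\ \mathcal E_\tau\Big)\ge g. \tag{5}
$$

Let $m_i$ be the largest absolute value of a coefficient of degree $i$.

- A second difference in two spins equals their quadratic coefficient. Hence $|P|\ge m_2/4$ with probability at least $g$.
- For a suitable spin, the first difference always has absolute value at least $m_1-nm_2$. Hence $|P|\ge(m_1-nm_2)/2$ with probability at least $g$.
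- At every configuration, $|P|\ge m_0-nm_1-n^2m_2$.

Let $\theta$ be the largest of these three lower bounds. Then $m_2\le4\theta$, $m_1\le6n\theta$ and $m_0\le11n^2\theta$. It follows that $\|P\|\le21n^2\theta$, which proves (5).

Apply (5) to $P=c-L_\tau$ and use (2). With $K_0=(21n^2)^\alpha/(a_1g)$, we get

$$
b_\tau\,\langle\|c-L_\tau\|\rangle^\alpha\le K_0D .
$$

For $\tau=\emptyset$, the constant coefficient of $c-L_\tau$ is $c$, and $b_\emptyset\ge2^{-|H|}$ by (F1). Hence $\langle c\rangle^\alpha\le2^{|H|}K_0D$. Since $\|L_\tau\|\le\|c-L_\tau\|+|c|$, condition (i) holds with $K=2^{|H|+2}K_0$. ∎

Let $\mathcal M(\Delta,\beta,k)$ be the class of pairs with all couplings at most $\beta$ and with a given set of at most $k$ vertices whose deletion leaves both graphs with maximum degree at most $\Delta$.

**Corollary 8.** *Let Assumption 1 hold. Fix $\Delta\ge3$, $k\ge0$ and a rational $\beta>0$. On $\mathcal M(\Delta,\beta,k)$, the approximation of $D$*

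- *has an FPRAS if $k\le1$ or $\beta<\beta_c(\Delta)$;*
- *is #BIS-equivalent if $k\ge2$ and $\beta>\beta_c(\Delta)$.*

*Proof.* Apply Theorem 7 with $w=(\Delta+k)\beta$. For $k\le1$, the oracle can be replaced by (F2) and spin symmetry. For $\beta<\beta_c(\Delta)$, it can be replaced by (F4), applied to each assignment on $H$. In the remaining case, Theorem 3(a) gives the reverse reduction. ∎

For the total variation distance, the case $k\le1$ corresponds to bounded degree with bounded fields and is covered by [10]. Corollary 8 shows that one further vertex of large degree changes the complexity.

We turn to arbitrary graphs. A pair is *ordered* if $J_e\le J'_e$ for every $e$.

**Theorem 9.** *Under Assumption 1, the approximation of $D$ for ordered pairs is #BIS-equivalent.*

*Proof.* The pairs in Theorem 3 are ordered, so only the reduction to #BIS is needed. Let $p_e$ and $p'_e$ be the probabilities that $e$ is cut under $\mu$ and $\nu$. Raise the coupling of $e$ first, and then the others. With $q=\exp(-\delta_e)$, (F1) gives

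$$
\frac{p'_e}{p_e}\le\frac{q}{1-(1-q)p_e}\le\frac{2q}{1+q}\le\exp(-\delta_e/2).
$$

Apply the data processing inequality to the indicator that $e$ is cut. Since $f\ge0$,

$$
D\ge(p_e+p'_e)\,\psi\big(\log(p'_e/p_e)\big)\ge\frac{a_1}4\,p_e\langle\delta_e\rangle^\alpha. \tag{6}
$$

List the pairs with $\delta_e>0$ in nonincreasing order of $\delta_e$. As in the union estimator of Karp, Luby and Madras [19], let $\mathcal E_e$ be the event that $e$ is the first cut pair in the list. Set $\ell_e=\langle n^2\delta_e\rangle$ and $b_e=p_e$. By (6), condition (i) of Theorem 2 holds with $K=4n^{2\alpha}/a_1$. Finally,

$$
\mathrm E_\lambda[\varphi\mathbf 1_{\mathcal E_e}]
=\lambda(e\text{ is cut})\ \mathrm E_\lambda[\varphi\mathbf 1_{\mathcal E_e}\mid e\text{ is cut}].
$$

The conditioning event is a disjoint union of two partial assignments. Hence (F3) gives condition (ii). ∎

The hard instances change a single coupling. No oracle is needed when the change is spread over the graph.

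**Theorem 10.** *Let Assumption 1 hold, let the pair be ordered, and let $\kappa\ge1$. Let $\Gamma$ be the graph on $V$ formed by the pairs with $\delta_e\ge\kappa^{-1}\max_{e'}\delta_{e'}$. Suppose that the couplings $J'_e$ between different components of $\Gamma$ have sum at most one. Then $D$ can be approximated within $1+\varepsilon$ in randomized time $\mathrm{poly}(N,\kappa,1/\varepsilon)$.*

Appendix 3 contains the proof.

**Example 1 (change of temperature).** Let $J'=tJ$ with $t>1$, and take $\kappa=\max\{1,n^2\max_eJ'_e\}$. Every pair with $J'_e\ge n^{-2}$ belongs to $\Gamma$, so the hypothesis holds. The case $0<t<1$ follows by exchanging the models, which replaces $\psi(y)$ by $\psi(-y)$. Thus there is an FPRAS for two temperatures on every weighted graph.

**Example 2 (change of external field).** Start from arbitrary nonnegative fields, and increase all of them by the same amount. With $\kappa=1$, the graph $\Gamma$ is a spanning star centered at the extra vertex. Again there is an FPRAS on every graph.

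## 6 Conclusion

Efficient sampling and counting do not make the total variation distance between ferromagnetic Ising models tractable, unless #BIS has an FPRAS. Under that hypothesis, the optimal exponent of $n$ in the logarithm of the approximation factor is one. Two vertices of large degree already produce a transition at the tree uniqueness threshold. In contrast, changes of temperature and uniform changes of field can be measured efficiently on all graphs.

One question remains. We have proved the reduction to #BIS for ordered pairs and for pairs with few vertices of large weighted degree. We have not proved it for unrestricted pairs, where changes of opposite signs can cancel and (6) fails. At relative error $\varepsilon$, that case may be harder than #BIS.

## Appendix 1

### Proof of Theorem 2

Put $\theta=(MKD)^{1/\alpha}$. This number is used only in the analysis. Condition (i), Jensen's inequality and Lemma 1 give

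$$
\mathrm E_\lambda\langle L\rangle\le\theta,\qquad
\langle c\rangle\le2\theta,\qquad
\ell_jb_j\le\ell_jb_j^{1/\alpha}\le\theta. \tag{7}
$$

Let $\eta\le1/(8M)$. We make $O(M)$ estimates and work on the event that all of them succeed.

First we estimate $c$. Let $t_\lambda=\mathrm E_\lambda[\tanh(L/2)]$. Equation (1) gives Bennett's identity [1],

$$
\exp c=\frac{\mathrm E_\nu[1/(1+\exp(-L))]}{\mathrm E_\mu[1/(1+\exp L)]}
=\frac{1+t_\nu}{1-t_\mu}.
$$

The function $\tanh(L/2)$ vanishes outside the strata and has absolute value at most $\ell_j$ on $\mathcal E_j$. By (ii) and (7), we obtain estimates $\widehat t_\lambda$ with error at most

$$
\eta\sum_j\ell_jb_j\le\min\{\eta M\theta,\,1/8\}.
$$

If both $|\widehat t_\lambda|\le1/2$, set $\widehat c=\log\{(1+\widehat t_\nu)/(1-\widehat t_\mu)\}$. Then $|t_\lambda|\le5/8$, so the error of $\widehat c$ is at most $(16/3)\eta M\theta$. Otherwise some $|t_\lambda|\ge3/8$, and (7) implies $\theta\ge3/8$. In this case, estimate $c$ within $\eta$ by (F2). In both cases,

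$$
|\widehat c-c|\le6\eta M\theta\le\theta,\qquad \langle\widehat c\rangle\le3\theta .
$$

Next, define

$$
\widetilde D=\sum_\lambda \mathrm E_\lambda[\psi(\widehat c-L)]
=2\psi(\widehat c)+\sum_{\lambda,j}\mathrm E_\lambda\big[\{\psi(\widehat c-L)-\psi(\widehat c)\}\mathbf 1_{\mathcal E_j}\big]. \tag{8}
$$

Assumption 1(b) and (7) yield

$$
|\widetilde D-D|
\le6a_2\eta M\theta\sum_\lambda \mathrm E_\lambda\big[(\langle c\rangle+\langle\widehat c\rangle+2\langle L\rangle)^{\alpha-1}\big]
\le84a_2\eta M\theta^\alpha .
$$

On $\mathcal E_j$, the difference in braces in (8) has absolute value at most the known number $B_j=a_2(\langle\widehat c\rangle+\ell_j)^\alpha$. By (7), $B_jb_j\le a_2(4\theta)^\alpha$. Hence (ii) estimates the $2M$ expectations in (8) with total error at most $32a_2\eta M\theta^\alpha$.

The overall error is at most $116a_2\eta M^2KD$. Taking $\eta=\varepsilon/(232a_2M^2K)$ with $\varepsilon\le1$ gives the required accuracy.

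Finally, $L$ is not identically zero because $J\ne J'$. Inequality (4), whose proof does not use the present theorem, gives $D\ge\exp(-\mathrm{poly}(N))$. Thus arithmetic with polynomially many bits suffices. ∎

## Appendix 2

### Proof of Lemma 4

We first prove an auxiliary bound. Let $|W|\le n$, and let $\mathcal F$ be a family of subsets of $W$ that contains $W$ and is closed under intersection. Write $\mathrm{cl}(A)$ for its smallest member containing $A$. We claim that every polynomial $P$ of degree at most two satisfies

$$
|P(W)|\le n^{2n+2}\max_{A\subseteq W,\ |A|\le2}|P(\mathrm{cl}(A))|. \tag{9}
$$

Let $\mathcal C=\{\mathrm{cl}(A):A\subseteq W,\ |A|\le2\}$, so that $|\mathcal C|\le n^2$. For $C\in\mathcal C$, let $g(C)$ be the sum of the coefficients of the monomials $\prod_{v\in A}x_v$ with $\mathrm{cl}(A)=C$. A member of $\mathcal F$ contains $A$ exactly when it contains $\mathrm{cl}(A)$. Therefore

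$$
P(T)=\sum_{C\in\mathcal C,\ C\subseteq T}g(C)\qquad(T\in\mathcal F).
$$

Let $m$ be the maximum in (9). Then $|g(C)|\le m+\sum_{C'\subsetneq C}|g(C')|$, and the sum has at most $n^2-1$ terms. Induction on $|C|$ gives $|g(C)|\le mn^{2|C|}$. Summing over $\mathcal C$ proves (9).

Now put $F(T)=J(\partial T)$, which is submodular. Write $[A,S]$ for the family of sets between $A$ and $S$.

*Step 1: passing to a subset of $S$.* Let $\mathcal F$ consist of the sets $T\subseteq S$ that minimize $F$ over $[T,S]$. It contains $S$. For $T\in\mathcal F$ and $X\subseteq S$, submodularity gives

$$
F(X\cap T)\le F(X)+F(T)-F(X\cup T)\le F(X).
$$

If $T_1,T_2\in\mathcal F$ and $X\in[T_1\cap T_2,S]$, two applications show that $F(T_1\cap T_2)\le F(X)$. Thus $\mathcal F$ is closed under intersection.

By (9), there is $A\subseteq S$ with $|A|\le2$ such that $T=\mathrm{cl}(A)$ satisfies

$$
|P(S)|\le n^{2n+2}|P(T)|.
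$$

Every minimizer of $F$ over $[A,S]$ belongs to $\mathcal F$ and hence contains $T$. Since $T\in\mathcal F$, the set $T$ itself minimizes $F$ over $[A,S]$. In particular, $F(T)\le F(S)$.

*Step 2: passing to a superset of $T$.* Apply Step 1 to the set $V\setminus T$ and the functions $X\mapsto F(V\setminus X)$ and $X\mapsto P(V\setminus X)$. Taking complements, we obtain $B\subseteq V\setminus T$ with $|B|\le2$ such that the largest minimizer $U$ of $F$ over $[T,V\setminus B]$ satisfies

$$
F(U)\le F(T),\qquad |P(T)|\le n^{2n+2}|P(U)|.
$$

*Step 3: identifying $U$.* Let $X=U_J(A,B)$. Since $X\cap T\in[A,S]$, Step 1 gives $F(X\cap T)\ge F(T)$. Submodularity then gives $F(X\cup T)\le F(X)$. The set $X\cup T$ lies in $[A,V\setminus B]$, so the maximality of $X$ implies $T\subseteq X$. Hence $X$ is also the largest minimizer over $[T,V\setminus B]$, that is, $X=U$. Combining Steps 1 and 2 completes the proof. ∎

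## Appendix 3

### Proof of Theorem 10

Use the events $\mathcal E_e$ and the numbers $\ell_e,p_e$ from the proof of Theorem 9. Call $e$ *internal* if its vertices lie in one component of $\Gamma$. Set

$$
b_e=\min\Big\{1,\sum_{e'\in\Gamma}p_{e'}\Big\}\quad\text{for internal }e,
\qquad b_e=p_e\quad\text{otherwise.}
$$

If an internal pair is cut, then some edge of $\Gamma$ is cut. Together with (F1), this gives $\lambda(\mathcal E_e)\le b_e$. Moreover, $\delta_e\le\kappa\delta_{e'}$ for every $e'\in\Gamma$. By (6), condition (i) of Theorem 2 holds with $K=4n^2(\kappa n^2)^\alpha/a_1$.

We verify condition (ii). Let $\lambda^0$ be obtained from $\lambda$ by deleting the couplings between different components of $\Gamma$. It is a product over the components. The deleted couplings sum to at most one, so $1/3\le\lambda/\lambda^0\le3$. By (F2), this ratio can be evaluated with small relative error.

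If $e$ is not internal, then $\mu^0(e\text{ is cut})=1/2$, and hence $b_e\ge1/6$. Direct sampling from $\lambda$ gives (ii).

Suppose that $e$ lies in a component $C$. Let $\mathcal B$ be the event that the spins on $C$ are not all equal. Then $\mathcal E_e\subseteq\mathcal B$ and $\lambda^0(\mathcal B)\le3\lambda(\mathcal B)\le3b_e$. Moreover,

$$
\mathrm E_\lambda[\varphi\mathbf 1_{\mathcal E_e}]
=\lambda^0(\mathcal B)\ \mathrm E_{\lambda^0}\Big[\frac{\lambda}{\lambda^0}\,\varphi\mathbf 1_{\mathcal E_e}\ \Big|\ \mathcal B\Big].
$$

It therefore suffices to approximate $\lambda^0(\mathcal B)$ in relative error and to sample conditionally on $\mathcal B$. The other components are independent of $\mathcal B$ and are sampled by (F2). On $C$, we use the two cases of Karger's algorithm for network unreliability [17]. Let $w$ be the minimum cut weight of the couplings of $\lambda$ on $C$.

If $w\le4\log n$, compare the two configurations of a minimum cut with the two constant configurations. This gives

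$$
\lambda^0(\mathcal B)\ge\frac{\exp(-w)}{1+\exp(-w)}\ge\frac1{2n^4}.
$$

Rejection sampling with (F2) then performs both tasks.

If $w>4\log n$, list all cuts of $C$ of weight at most $rw$, for an integer $r\ge1$. By (F6), the omitted cuts have total Boltzmann weight at most

$$
\sum_{j\ge r}n^{2j+2}\exp(-jw)
\le\exp(-w)\sum_{j\ge r}n^{6-2j}
\le2n^{6-2r}\exp(-w).
$$

The listed cuts have total Boltzmann weight $W\ge\exp(-w)$. For some $r=O(1+\log(1/\eta)/\log n)$, the omitted weight is thus at most $\eta W$, and the list is produced in time $\mathrm{poly}(N,1/\eta)$.

The number $W/(1+W)$ approximates $\lambda^0(\mathcal B)$ within $1+\eta$. To sample conditionally on $\mathcal B$, choose a listed cut in proportion to its Boltzmann weight and choose one of its two sides uniformly. The total variation error is at most $\eta$. After rescaling $\eta$ by a constant, this proves (ii), and Theorem 2 applies. ∎
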